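# Translation Thresholds for Minimal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In some Gödel numberings only finite classes of recursive functions can be identified by minimal programs. Freivalds and Jain showed that Kolmogorov numberings, into which every numbering translates with a linear bound, behave differently. There, finite identification, co-learning and identification in the limit of minimal programs form a strict hierarchy above the finite classes. We determine how far the linear bound can be relaxed to a recursive nondecreasing bound $h$.

Without an oracle, the hierarchy is strict in every $h$-bounded numbering if and only if $\liminf h(n)/n<\infty$. Otherwise all eight patterns of equalities and proper inclusions occur. Relative to almost every oracle the threshold moves: the hierarchy is strict in every $h$-bounded numbering if $\sum n/h(n)$ diverges, and collapses to the finite classes in some $h$-bounded numbering if the series converges. Finally, an oracle $A$ permits such a collapse at every bound $(n+1)g(n)$, with $g$ recursive, nondecreasing and unbounded, if and only if $A'$ is strongly jump traceable by the halting problem.

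## 1 Introduction

A learning machine reads the values $f(0),f(1),\ldots$ of a recursive function and tries to single out a program for it. It may name one program and never retract it (**FIN**). It may cross out programs until just one is left (**CoLearn**). Or it may issue conjectures that eventually stabilize (**Ex**, [Gol67]).

In *minimal* identification, introduced by Freivalds [Fre75], the program singled out must be the least program for $f$ in a given numbering $\psi$. Write **FINITE** for the family of finite classes of recursive functions. Every Gödel numbering satisfies

$$\mathbf{FINITE}\subseteq \mathbf{Min}_\psi\mathbf{FIN}\subseteq \mathbf{Min}_\psi\mathbf{CoLearn}\subseteq \mathbf{Min}_\psi\mathbf{Ex}. \tag{1}$$

Freivalds [Fre75] built a Gödel numbering in which all four families coincide. He later showed that this cannot happen in a Kolmogorov numbering [Fre91]. These numberings, called optimal by Schnorr [Sch74], admit linearly bounded translations from all other numberings. Jain [Jai95] found a single infinite class that is minimally identifiable in each of them. Freivalds and Jain proved that all three inclusions in (1) are proper in every Kolmogorov numbering [FJ95, Theorems 1–3]. They also proved that general Gödel numberings realize every pattern of equalities and proper inclusions [FJ95, Theorem 9].

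These results concern the two ends of a scale, linear bounds and arbitrary recursive bounds. We locate the point at which the behaviour changes. Let $h$ be recursive, nondecreasing and unbounded. Call a numbering *$h$-bounded* if every numbering translates into it with bound $O(h(O(n)))$.

* **No oracle (Theorem 1).** Strictness of (1) is guaranteed exactly when $\liminf h(n)/n<\infty$. For every other $h$, all eight patterns occur. Each pattern even occurs in a single numbering that is $(n+1)g(n)$-bounded for every recursive, nondecreasing, unbounded $g$.

* **Random oracle (Theorem 2).** Relative to almost every oracle, strictness is guaranteed exactly when $\sum n/h(n)=\infty$. The witnessing classes may depend on the oracle. In terms of length, it suffices that $\ell$-bit programs translate into $2\ell+\log\ell+O(1)$ bits, while $2\ell+2\log\ell+O(1)$ bits allow a complete collapse.

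* **Arbitrary oracle (Theorems 3 and 4).** Here we consider only complete collapse. It remains possible relative to $A$ at all the bounds $(n+1)g(n)$ above exactly when $A'$ is strongly jump traceable by the halting problem $K$. An oracle $A\le_T K$ prevents it in every Gödel numbering exactly when $A'$ is not jump traceable by $K$.

Several ingredients come from earlier work. The basic collapse is Freivalds's [Fre75], and the counting of candidate programs is from [Fre91, FJ95]. The use of the zero function as an accumulation point, and the interleaving of three constructions with a collapsing numbering, are from [FJ95]. Theorem 1(a) is thus a modest extension of [FJ95], although we prove the third separation differently.

Learning with oracles has been studied at length without the minimality requirement; see [AB91, FGJ+94]. Strong jump traceability is due to Figueira, Nies and Stephan [FNS08], who also connected it with plain Kolmogorov complexity. The relative form used here is the SJT reducibility of [Nie09, GNT26]. To our knowledge, neither the thresholds nor the connection between traceability and minimal identification has appeared before.

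## 2 Notation

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers and $\mathcal R$ the class of total recursive functions. Strings are finite sequences of natural numbers, and $f[n]$ is the string $f(0)\cdots f(n-1)$. The function $\sigma0^\infty$ continues the string $\sigma$ with zeros. Logarithms have base 2. We put

$$B_k=\{j\mid 2^k\le j<2^{k+1}\},\qquad \pi(k,i)=2^k(2i+1)-1 .$$

The map $\pi$ is a bijection from $N^2$ to $N$.

$K$ is the halting problem, with a fixed recursive enumeration, and $A'$ is the jump of $A$. "Almost all" numbers means all but finitely many. "Almost every" oracle refers to the fair-coin measure $\mu$. An *order* is a recursive, nondecreasing, unbounded function from $N$ to $N-\{0\}$.

A *numbering* is a partial recursive function $\psi$ of two variables, and $\psi_p=\lambda x.\psi(p,x)$. The least $p$ with $\psi_p=f$ is $\mathrm{MinProg}_\psi(f)$. A *translation* of $\eta$ into $\psi$ is a recursive $t$ with $\psi_{t(i)}=\eta_i$ for all $i$. A Gödel numbering is one into which every numbering has a translation.

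**Definition 1** Let $h$ be an order. A numbering $\psi$ is *$h$-bounded* if every numbering has a translation $t$ into $\psi$ such that, for some integer $c\ge1$,

$$t(i)<c\cdot h(c(i+1))\quad\text{for all } i.$$

The *Kolmogorov* numberings are the $(n+1)$-bounded ones. A numbering is *almost Kolmogorov* if it is $(n+1)g(n)$-bounded for every order $g$.

We fix a Kolmogorov numbering $\varphi$. By composing translations, it suffices to verify Definition 1 for a translation of $\varphi$. Finitely many exceptions to the inequality can be absorbed into $c$. Every Gödel numbering is $h$-bounded for some order $h$.

## 3 Learning Paradigms

### 3.1 Minimal Identification

An *$A$-machine* is a total $A$-recursive map $\mathbf M$ from strings to $N\cup\{?\}$. Once it has output a number on a string, it outputs numbers on all extensions of that string.

**Definition 2** (see [Fre75, FJ95]) Let $\psi$ be a Gödel numbering, let $f\in\mathcal R$, and let $p=\mathrm{MinProg}_\psi(f)$. Consider the sequence $\mathbf M(f[0]),\mathbf M(f[1]),\ldots$.

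(a) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{FIN}$-identifies $f$ if the set of numbers in the sequence is $\{p\}$.

(b) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{CoLearn}$-identifies $f$ if that set is $N-\{p\}$.

(c) $\mathbf M$ $\mathbf{Min}_\psi\mathbf{Ex}$-identifies $f$ if the sequence converges to $p$.

For each criterion $\mathbf I$, a class $\mathcal C\subseteq\mathcal R$ belongs to $\mathbf{Min}_\psi\mathbf I[A]$ if some $A$-machine $\mathbf{Min}_\psi\mathbf I$-identifies all its members. We omit $A$ when it is empty.

The inclusions (1) hold relative to every oracle. For the last one, conjecture the least program not yet crossed out.

**Definition 3** A numbering $\psi$ is *strict for $A$* if all three inclusions in (1) are proper relative to $A$. It *collapses for $A$* if $\mathbf{Min}_\psi\mathbf{Ex}[A]=\mathbf{FINITE}$.

### 3.2 An Enumeration of Machines

The usual delaying argument gives an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of oracle machines that halt on all inputs with all oracles. For every $A$-machine there is an $e$ such that $\mathbf M_e^A$ produces the same outputs on every function, apart from delays and repetitions.

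Let $\sigma_{i,t}$ be the longest initial segment of $\varphi_i$ of length at most $t$ that is computed within $t$ steps. Define

$$\theta_e^A(i)=\lim_t \mathbf M_e^A(\sigma_{i,t})$$

whenever this limit exists and is a number. The graph of $(e,i)\mapsto\theta_e^A(i)$ is $\Sigma_2$ in $A$, so this function is partial $A'$-recursive. If $\varphi_i$ is total, $\theta_e^A(i)$ is the final conjecture, if any, of $\mathbf M_e^A$ on $\varphi_i$.

Conversely, every partial $A'$-recursive function has an $A$-recursive approximation that converges to it on its domain.

## 4 Results

### 4.1 Tools for Collapse and Separation

**Lemma 1** *Let $\eta$ be a numbering and let $D$ be r.e. in $K$. There is a numbering $\psi$ such that $\psi_p=\eta_p$ for $p\notin D$, and $\psi_p$ has finite domain for $p\in D$.*

PROOF. Choose a recursive relation $P$ with $p\notin D\iff(\forall x)(\exists y)P(p,x,y)$. To compute $\psi_p(x)$, find a witness $y$ for each $x'\le x$ and then compute $\eta_p(x)$. ∎

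We describe this operation as *deleting* the programs in $D$. The other programs *survive*.

**Lemma 2** *Let $s$ be a $K$-recursive function, and let the sets $T_i$ be uniformly r.e. in $K$ with $\mathrm{card}(T_i)\le s(i)$. Suppose that for each $e$ we have $\theta_e^A(i)\in T_i$ for almost all $i$ in the domain of $\theta_e^A$.*

*Form $\beta$ by placing $\varphi_i$ at every index $\pi(k,i)$ and deleting those $\pi(k,i)\in T_i$ with $k\le s(i)$. Then $\beta$ collapses for $A$. Moreover, $\beta$ is $h$-bounded for every order $h$ such that $2^{s(i)}(i+1)\le h(i)$ for almost all $i$.*

PROOF. Suppose $\mathbf M_e^A$ converges on $f\in\mathcal R$ to $\mathrm{MinProg}_\beta(f)=\pi(k,i)$. Then $\varphi_i=f$, and $\pi(k,i)$ is the least surviving copy of $\varphi_i$. One of the first $s(i)+1$ copies survives, so $k\le s(i)$. Hence $\theta_e^A(i)=\pi(k,i)\notin T_i$. For fixed $e$, this leaves only finitely many possibilities for $i$, and so for $f$.

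Let $k(i)$ be the least $k$ with $2^k(i+1)>h(i)$. For almost all $i$ we have $k(i)>s(i)$. For those $i$, the program $\pi(k(i),i)$ survives and is less than $4h(i)$. Correcting finitely many values of $i\mapsto\pi(k(i),i)$ gives the required translation of $\varphi$. ∎

For the separations, fix an order $h$, an $h$-bounded numbering $\psi$, and a partial recursive function $\tau$. Put

$$v_j=0^{\tau(j)}\,(j+1)\,0^\infty$$

if $\tau(j)$ is defined, and let $v_j$ be the empty function otherwise. The $v_j$ form a numbering. So there is a $c_0$, depending on $\psi$ and $\tau$, such that

$$\mathrm{MinProg}_\psi(v_j)<c_0\,h(c_0(j+1))\quad\text{for all }j. \tag{2}$$

For $c\ge1$ define

$$H(c,k)=c\,h(c2^{k+1}),\qquad b(c,k)=\lceil 4H(c,k)/2^k\rceil .$$

For $j\in B_k$, the *candidate set* $C_j^c$ consists of the programs $p<H(c,k)$ such that $\psi_p$ extends $0^n(j+1)$ for some $n$. For fixed $c$ these sets are pairwise disjoint. Enumerate them uniformly and without repetitions, and let $q_r^c(j)$ be the $r$-th element enumerated into $C_j^c$, if there is one. Here $r\ge1$.

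The *success set* of a partial function $q$ is

$$S(q)=\{j\mid \tau(j)\text{ is defined and } q(j)=\mathrm{MinProg}_\psi(v_j)>j/8\}.$$

**Lemma 3** *Suppose that $c\ge c_0$, that $k\ge2$, and that $\tau$ is defined throughout $B_k$. Then at least $2^{k-1}$ members of $B_k$ belong to $\bigcup_{1\le r\le b(c,k)}S(q_r^c)$.*

PROOF. By (2), $C_j^c$ contains the minimal program of $v_j$ for each $j\in B_k$. By disjointness, at most $H(c,k)/b(c,k)\le2^{k-2}$ of these candidate sets have more than $b(c,k)$ elements. The functions $v_j$, $j\in B_k$, are distinct, so at most $2^{k-2}$ of them have a program below $2^{k-2}$. Every remaining $j\in B_k$ belongs to the union, because $2^{k-2}>j/8$. ∎

Now let $2=l_0<l_1<\cdots$ be a recursive sequence, and put $E_m=\bigcup_{l_m\le k<l_{m+1}}B_k$. We use two choices of $\tau$:

* $\tau_1(j)=j$.
* For $j\in E_m$, $\tau_2(j)$ is the stage at which $m$ enters $K$. It is undefined if $m\notin K$, and also for $j<4$.

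**Lemma 4** *Let $K\not\le_T A$. Suppose that for each $\tau\in\{\tau_1,\tau_2\}$ there are finitely many partial $A$-recursive functions whose success sets together meet almost all of the $E_m$ on which $\tau$ is defined. Then $\psi$ is strict for $A$.*

PROOF. Let $z=\mathrm{MinProg}_\psi(0^\infty)$, and write $\mathcal C(q)=\{0^\infty\}\cup\{v_j\mid j\in S(q)\}$.

*First inclusion.* Take $\tau=\tau_1$. One of the given functions $q$ has an infinite success set. A machine can wait for the first nonzero value $j+1$ and then output $q(j)$. So the infinite class $\mathcal C(q)-\{0^\infty\}$ is in $\mathbf{Min}_\psi\mathbf{FIN}[A]$.

*Second inclusion.* With the same $q$, the class $\mathcal C(q)$ is not in $\mathbf{Min}_\psi\mathbf{FIN}[A]$. A machine would have to output $z$ on some $0^n$, and that string has other extensions in the class.

A co-learner for $\mathcal C(q)$ works as follows. While the data have the form $0^n$, it schedules for output all $p\le n/8$ other than $z$. When the first nonzero value $j+1$ appears, it computes $q(j)$ and schedules every number except $q(j)$. This succeeds on $0^\infty$. On $v_j$ with $j\in S(q)$, the first phase schedules only numbers $p\le j/8<q(j)$, so it succeeds there too.

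*Third inclusion.* Take $\tau=\tau_2$, and let $q_1,\ldots,q_u$ be the given functions. Each $\mathcal C(q_r)$ is in $\mathbf{Min}_\psi\mathbf{Ex}[A]$: conjecture $z$, and switch to $q_r(j)$ after seeing the first nonzero value $j+1$.

Suppose each $\mathcal C(q_r)$ also had an $A$-recursive co-learner. Let $t_r(j)$ be the least $n$ such that this co-learner, by the time it has read $0^n$, has output every number below $c_0h(c_0(j+1))$ other than $z$. The function $t_r$ is total and $A$-recursive.

If $j\in S(q_r)$, then $\tau_2(j)<t_r(j)$. Otherwise $v_j$ would extend $0^{t_r(j)}$, and by (2) its minimal program would be crossed out. Hence almost every $m\in K$ enters $K$ before stage

$$\max\{t_r(j)\mid 1\le r\le u,\ j\in E_m\}.$$

This gives $K\le_T A$, a contradiction. ∎

### 4.2 Identification without an Oracle

For $X\subseteq\{1,2,3\}$, say that a numbering has *pattern $X$* if the $x$-th inclusion in (1) is proper exactly for $x\in X$.

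**Theorem 1** *Let $h$ be an order.*

*(a) If $\liminf h(n)/n<\infty$, every $h$-bounded numbering has pattern $\{1,2,3\}$.*

*(b) If $h(n)/n\to\infty$, each of the eight patterns occurs in an $h$-bounded numbering.*

*(c) Each of the eight patterns occurs in an almost Kolmogorov numbering.*

PROOF. (a) Since $h$ is nondecreasing, there is an integer $Q$ with $h(2^l)\le Q2^l$ for infinitely many $l$. Choose the recursive sequence $(l_m)$ so that $l_1,l_2,\ldots$ satisfy this inequality and $l_{m+1}-l_m\to\infty$.

Fix an $h$-bounded $\psi$ and $\tau\in\{\tau_1,\tau_2\}$, and take $c=2^u\ge c_0$. For almost all $m$, the number $k=l_{m+1}-u-1$ satisfies $B_k\subseteq E_m$ and

$$H(c,k)=c\,h(2^{l_{m+1}})\le 2c^2Q\,2^k .$$

Thus $b(c,k)\le8c^2Q$. By Lemma 3, the functions $q_r^c$ with $r\le8c^2Q$ meet the hypothesis of Lemma 4 for $A=\emptyset$.

(b) and (c). We first choose a $K$-recursive, nondecreasing, unbounded function $a$. For (b), let

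$$a(i)=\min_{j\ge i}\ \max\Bigl(0,\Bigl\lfloor\log\frac{h(j)}{j+1}\Bigr\rfloor\Bigr).$$

For (c), take a strictly increasing $K$-recursive function $F$ that dominates all recursive functions, and let $a(i)=\mathrm{card}(\{m\mid F(m)\le i\})$. This $a$ is eventually at most any given order, because $F$ dominates the inverse of that order. In both cases, for each bound $h$ that we must achieve, $2^{a(i)}(i+1)\le h(i)$ for almost all $i$.

Put

$$\alpha(i)=\min\bigl(\lfloor a(i)/3\rfloor,\ \lfloor\log\log(i+2)\rfloor\bigr).$$

This function is $K$-recursive, nondecreasing and unbounded. The second term in the minimum ensures that $\alpha(n)=\alpha(2n)$ for infinitely many $n$.

Apply Lemma 2 with $A=\emptyset$, with $s=3\alpha$, and with

$$T_i=\{\pi(k,i)\mid k<2\alpha(i)\}\cup\{\theta_e(i)\mid e<\alpha(i),\ \theta_e(i)\text{ defined}\}.$$

The resulting numbering $\beta$ collapses and has the required translation bounds. In addition,

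$$\text{if $\pi(k,i)$ survives in $\beta$, then } k\ge2\alpha(i). \tag{3}$$

Given $X$, we define a numbering $\eta$ on four *tracks*, the residue classes modulo 4. On track 0 put $\eta_{4p}=\beta_p$, so that $\eta$ inherits the translation bounds of $\beta$. If $x\in\{1,2,3\}-X$, all programs on track $x$ compute the empty function. The tracks $x\in X$ are filled as follows.

*Track 1.* Let $\eta_{4j+1}=f^1_j$, where $f^1_j=1\,j\,0^\infty$.

*Track 2.* The finite extension method gives a $K$-recursive 1-generic function $\gamma:N\to N$ with $\gamma(0)=2$. Thus, for each r.e. set $W$ of strings, some initial segment of $\gamma$ either lies in $W$ or has no extension in $W$. By the limit lemma, there is a recursive sequence of strings $\rho_j$, all starting with 2, such that each initial segment of $\gamma$ is a prefix of almost all $\rho_j$. Let $\eta_{4j+2}=f^2_j$, where $f_j^2=\rho_j\,(j+1)\,0^\infty$.

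*Track 3.* Let $f^3_j=3\,j\,0^\infty$ and $I_j=\{4\pi(k,j)+3\mid k\le\alpha(j)\}$. For each $e<\alpha(j)$, mark the least member of $I_j$, if any, that $\mathbf M_e$ never outputs on $f_j^3$. Let $p_j$ be the least unmarked member of $I_j$. It exists and can be computed from $K$. Place $f^3_j$ at all indices $4\pi(k,j)+3$, and delete all of them except $p_j$.

The functions $f^x_j$, $x\in X$, are pairwise distinct, and each has exactly one program outside track 0. For $x=1,2,3$, let $\mathcal G_x$ be the class of total functions whose minimal $\eta$-program lies on track $x$. So $\mathcal G_x$ is empty for $x\notin X$, and consists of some of the $f_j^x$ for $x\in X$.

*Claim 1. Every class in $\mathbf{Min}_\eta\mathbf{Ex}$ has only finitely many members outside $\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$.*

Dividing the conjectures by 4 identifies those members by their minimal $\beta$-programs, and $\beta$ collapses.

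*Claim 2. If $x\in X$, then $\mathcal G_x$ is infinite.*

Take $n\ge1$ with $\alpha(n)=\alpha(2n)=w\ge1$. For $j<2n$, the program for $f^x_j$ on track $x$ has the form $4y+x$ with $y<2^{w+2}n$. If it is not minimal, then $f_j^x=\varphi_i$ for some surviving $\beta$-program $\pi(k,i)\le y$. For $i\ge n$, (3) gives

$$\pi(k,i)\ge2^{2w}(2n+1)-1\ge2^{w+2}n.$$

So $i<n$. Therefore at least $n$ of these $2n$ functions lie in $\mathcal G_x$, and $n$ can be arbitrarily large.

*Claim 3. For every finite $\mathcal F\subseteq\mathcal R$,*

$$\mathcal G_1\cup\mathcal F\in\mathbf{Min}_\eta\mathbf{FIN},\qquad \mathcal G_1\cup\mathcal G_2\cup\mathcal F\in\mathbf{Min}_\eta\mathbf{CoLearn},\qquad \mathcal G_3\in\mathbf{Min}_\eta\mathbf{Ex}.$$

Members of $\mathcal G_1$ are determined by their first two values. So some fixed number of values, at least two, distinguishes each member of $\mathcal F$ from all other members of $\mathcal G_1\cup\mathcal F$. After reading that many values, a machine uses a table for $\mathcal F$ and otherwise outputs $4f(1)+1$.

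For the second assertion, let $P$ consist of the minimal programs of the members of $\mathcal F$, together with those programs on the tracks in $X\cap\{1,2\}$ that compute no member of $\mathcal F$. The set $P$ is recursive, and its members compute distinct total functions. It contains the minimal program of every function in the class. The co-learner outputs all numbers outside $P$, and each member of $P$ that is found to disagree with the input.

For the third assertion, approximate $p_{f(1)}$ in the limit.

*Claim 4. No infinite subclass of $\mathcal G_2$ is in $\mathbf{Min}_\eta\mathbf{FIN}$, and no infinite subclass of $\mathcal G_3$ is in $\mathbf{Min}_\eta\mathbf{CoLearn}$.*

Given a machine, let $W$ be the set of strings on which it outputs a number. Choose an initial segment $\sigma$ of $\gamma$ that lies in $W$ or has no extension in $W$. In either case the machine finitely identifies at most one function extending $\sigma$. But almost all $f^2_j$ extend $\sigma$.

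If $\mathbf M_e$ co-learns $f_j^3\in\mathcal G_3$, then $p_j$ is the only member of $I_j$ that it never outputs. Since $p_j$ is unmarked, $\alpha(j)\le e$. This holds for only finitely many $j$.

We can now determine the pattern of $\eta$. If $x\in X$, Claims 2–4 show that $\mathcal G_x$ makes the $x$-th inclusion proper. If $x\notin X$, consider a class in the larger family of the $x$-th inclusion. By Claims 1 and 4, all but finitely many of its members lie in $\bigcup_{1\le y<x}\mathcal G_y$. For $x=1$ the class is therefore finite. For $x=2,3$ it belongs to the smaller family by Claim 3. Hence $\eta$ has pattern $X$. ∎

### 4.3 Identification with a Random Oracle

**Theorem 2** *Let $h$ be an order.*

*(a) If $\sum_n n/h(n)=\infty$, then for almost every $A$, all $h$-bounded numberings are strict for $A$.*

*(b) If $\sum_n n/h(n)<\infty$, there is an $h$-bounded numbering that collapses for almost every $A$.*

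PROOF. Since $h$ is nondecreasing, $\sum_n n/h(n)$ converges if and only if $\sum_k4^k/h(2^k)$ converges.

(a) For every fixed $c$,

$$\frac{2^k}{b(c,k)}\ \ge\ \min\Bigl(2^{k-1},\ \frac{4^k}{8c\,h(c2^{k+1})}\Bigr),$$

so $\sum_k2^k/b(c,k)=\infty$. We can therefore choose the recursive sequence $(l_m)$ so that

$$\sum_{l_m\le k<l_{m+1}}\frac{2^k}{b(m+1,k)}\ \ge\ 4(m+1)\quad\text{for all } m. \tag{4}$$

Fix an $h$-bounded $\psi$ and $\tau\in\{\tau_1,\tau_2\}$. For $j\in B_k\subseteq E_m$, let $2^w$ be the least power of two with $2^w\ge b(m+1,k)$. Use $w$ bits of $A$ to choose a number $r_j\in\{1,\ldots,2^w\}$, reserving disjoint sets of bits for distinct $j$. Define the partial $A$-recursive function

$$q^A(j)=q^{m+1}_{r_j}(j).$$

Suppose that $m+1\ge c_0$ and that $\tau$ is defined on $E_m$. By Lemma 3, each $B_k\subseteq E_m$ has at least $2^{k-1}$ members $j$ for which the event $j\in S(q^A)$ has probability at least $1/(2b(m+1,k))$. These events are independent. By (4), the probability that $S(q^A)$ misses $E_m$ is at most

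$$\exp\Bigl(-\sum_{l_m\le k<l_{m+1}}\frac{2^{k-1}}{2b(m+1,k)}\Bigr)\le \exp(-m-1).$$

By the Borel–Cantelli lemma, for almost every $A$, the set $S(q^A)$ meets almost all of the $E_m$ on which $\tau$ is defined. The oracles that compute a given nonrecursive set form a null set [Sac63]. So Lemma 4 applies for almost every $A$. There are only countably many numberings, and (a) follows.

(b) Write $h_k=h(2^k)$, and choose an integer $Q$ with $4^k\le Qh_k$ for all $k$. Define

$$w_k=\min_{m\ge k}\ h_m/2^m .$$

Since $h_m/2^m\ge2^m/Q$, this minimum can be computed. The sequence $(w_k)$ is nondecreasing, and

$$\sum_k\frac{2^k}{w_k}\le\sum_k\sum_{m\ge k}\frac{2^{k+m}}{h_m}\le2\sum_m\frac{4^m}{h_m}<\infty .$$

For $i+1\in B_k$ put $n_i=\lceil w_k\rceil$. Then $\sum_i1/n_i<\infty$.

Divide $N$ into consecutive intervals $J_0,J_1,\ldots$, where $J_i$ has $n_i+1$ elements, and place $\varphi_i$ at every index in $J_i$. The last index of each interval will never be deleted. For $i+1\in B_k$,

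$$\max J_i<(i+1)(n_i+1)\le2^{k+1}(w_k+2)\le(2+4Q)\,h(i+1).$$

So the resulting numbering will be $h$-bounded.

Define

$$W(i,p)=\sum_e2^{-e-1}\,\mu(\{A\mid\theta_e^A(i)=p\}).$$

For each $i$ we have $\sum_pW(i,p)\le1$. The set $\{A\mid\theta_e^A(i)=p\}$ is the increasing union, over $t$, of the effectively closed sets

$$\{A\mid(\forall t'\ge t)[\mathbf M_e^A(\sigma_{i,t'})=p]\}.$$

The measures of these sets are uniformly $K$-computable reals. Hence the condition $W(i,p)>1/n_i$ is r.e. in $K$. Obtain $\psi$ by deleting each $p\in J_i-\{\max J_i\}$ that satisfies this condition.

Fewer than $n_i$ members of $J_i$ are deleted. So the least survivor $p_i$ is not the last member of $J_i$, and therefore $W(i,p_i)\le1/n_i$. For each $e$ it follows that

$$\sum_i\mu(\{A\mid\theta_e^A(i)=p_i\})\le2^{e+1}\sum_i1/n_i<\infty .$$

By Borel–Cantelli, for almost every $A$ and every $e$, the equation $\theta_e^A(i)=p_i$ holds for only finitely many $i$. If $f\in\mathcal R$ and $i=\mathrm{MinProg}_\varphi(f)$, then $\mathrm{MinProg}_\psi(f)=p_i$. So for almost every $A$, each $\mathbf M_e^A$ identifies only finitely many functions by their minimal $\psi$-programs. ∎

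An almost Kolmogorov numbering is $(n+1)^2$-bounded. Theorems 1(c) and 2(a) therefore give the following.

**Corollary 1** *Some almost Kolmogorov numbering collapses without an oracle but is strict for almost every oracle.*

### 4.4 Identification with an Arbitrary Oracle

**Definition 4** (see [FNS08, Nie09, GNT26]) Let $g$ be an order. A *$g$-trace* for a partial function $\theta$ is a sequence of sets $T_n$, uniformly r.e. in $K$, such that $\mathrm{card}(T_n)\le g(n)$ for all $n$, and $\theta(n)\in T_n$ for almost all $n$ in the domain of $\theta$.

The set $A'$ is *jump traceable by $K$* if, for some order $g$, every partial $A'$-recursive function has a $g$-trace. It is *strongly jump traceable by $K$* if this holds for every order $g$.

The traces may use $K$, but the orders remain recursive. The next notion connects traces with learning.

**Definition 5** A total function $d$ *avoids $A'$* if the following two conditions hold.

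(a) The set $\{(y,r)\mid d(y)\ge r\}$ is r.e. in $K$.

(b) Every partial $A'$-recursive function agrees with $d$ on only finitely many arguments.

Condition (a) says that $d$ has a $K$-recursive approximation from below. Changing finitely many values of $d$ preserves both conditions.

**Lemma 5** *If an $h$-bounded numbering collapses for $A$, then there are a function $d$ avoiding $A'$ and a constant $c$ such that $d(k)<c\,h(c2^{k+1})/2^k$ for all $k$.*

PROOF. Call the numbering $\psi$. Use the candidate sets of Section 4.1 with $\tau$ identically zero and $c=c_0$. With oracle $K$ we can compute each $C_j^c$ as a finite set. By disjointness, we can also find $j_k\in B_k$ with $\mathrm{card}(C^c_{j_k})\le H(c,k)/2^k$.

Let $d(k)$ be the number of members of $C^c_{j_k}$ below $\mathrm{MinProg}_\psi(v_{j_k})$. The stated bound holds because this minimal program is itself a member. Further, $d(k)\ge r$ holds exactly when $C^c_{j_k}$ has at least $r$ members and none of its $r$ least members computes $v_{j_k}$. This condition is r.e. in $K$.

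Suppose a partial $A'$-recursive function $\xi$ agreed with $d$ infinitely often. Send $j\in B_k$ to the member of $C_j^c$ that has exactly $\xi(k)$ smaller members. This map is partial $A'$-recursive, and it gives the minimal program of infinitely many $v_j$. An $A$-machine can read $j$ from the first input value and approximate the map in the limit. This contradicts the collapse. ∎

**Theorem 3** *For every oracle $A$, the following are equivalent.*

*(a) For every order $g$, some $(n+1)g(n)$-bounded numbering collapses for $A$.*

*(b) For every order $G$, some function $d$ with $d(y)<G(y)$ for all $y$ avoids $A'$.*

*(c) $A'$ is strongly jump traceable by $K$.*

PROOF. (a) ⇒ (b). Given $G$, apply (a) to the order

$$g(n)=\Bigl\lfloor\sqrt{G(\lfloor\tfrac12\log(n+1)\rfloor)}\Bigr\rfloor .$$

Lemma 5 gives a function $d$ avoiding $A'$ and a constant $c$ such that, for almost all $k$,

$$d(k)<3c^2g(c2^{k+1})\le3c^2\sqrt{G(k)}\le G(k).$$

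Replace the finitely many exceptional values of $d$ by 0.

(b) ⇒ (c). An avoiding function excludes one value at each argument, whereas a trace must exclude all but a few. We apply many single exclusions to a shortest description of the value to be traced. If that description were long, the exclusions would let us shorten it.

Let $\theta$ be partial $A'$-recursive, let $g$ be an order, and put $\lambda(n)=\lfloor\log g(n)\rfloor$. Let $U$ be an optimal machine for conditional plain complexity with oracle $K$. Write $\mathrm{KC}(x\mid n)$ for the least length of a binary string $p$ with $U(p,n)=x$. We show that

$$\mathrm{KC}(\theta(n)\mid n)<\lambda(n)\quad\text{for almost all $n$ in the domain of }\theta. \tag{5}$$

The sets $T_n=\{x\mid \mathrm{KC}(x\mid n)<\lambda(n)\}$ then form a $g$-trace for $\theta$.

For $\ell\ge4$, put

$$m_\ell=\lfloor\tfrac12\log\ell\rfloor,\qquad L_\ell=\lfloor\ell/m_\ell\rfloor .$$

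View a binary string of length $\ell$ as $L_\ell$ blocks of $m_\ell$ bits, followed by a remainder. Each block denotes a number below $2^{m_\ell}$.

Consider the triples $(n,\ell,t)$ with $\ell\ge4$, $\lambda(n)\le\ell$ and $t<L_\ell$. For each $\ell$ there are finitely many, and we can compute the complete list. List all the triples in order of nondecreasing $\ell$, and identify each triple with its position. Then $G(n,\ell,t)=2^{m_\ell}$ is an order. By (b), choose $d<G$ avoiding $A'$.

Using $A'$, which computes $K$, define $p_{n,\ell}$ as follows. Compute $\theta(n)$, and take the first string $p$ of length $\ell$ found to satisfy $U(p,n)=\theta(n)$. Let $\xi(n,\ell,t)$ be block number $t$ of $p_{n,\ell}$. This $\xi$ is partial $A'$-recursive. So there is an $\ell_0\ge4$ such that $\xi$ and $d$ agree on no triple with $\ell\ge\ell_0$.

Suppose now that $\theta(n)$ is defined and that

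$$\ell=\mathrm{KC}(\theta(n)\mid n)\ge\max(\lambda(n),\ell_0).$$

Then $p_{n,\ell}$ is defined. It belongs to the set $P$ of binary strings of length $\ell$ whose block number $t$ differs from $d(n,\ell,t)$ for every $t<L_\ell$. Since $2^{m_\ell}\le\sqrt\ell$,

$$\mathrm{card}(P)=2^\ell(1-2^{-m_\ell})^{L_\ell}\le2^{\ell-L_\ell/\sqrt\ell}.$$

Let $Z=\sum_{t<L_\ell}d(n,\ell,t)$, and note that $Z\le\ell^2$. Given $n$, $\ell$ and $Z$, a machine with oracle $K$ can compute every $d(n,\ell,t)$: it approximates these values from below until their sum reaches $Z$. It can then list $P$. Given also the position of $p_{n,\ell}$ in $P$, it recovers $p_{n,\ell}$ and hence $\theta(n)$.

Self-delimiting codes for $\ell$ and $Z$ take $O(\log\ell)$ bits. Therefore

$$\ell=\mathrm{KC}(\theta(n)\mid n)\le\ell-L_\ell/\sqrt\ell+O(\log\ell),$$

with an implied constant independent of $n$ and $\ell$. But $L_\ell/\sqrt\ell\ge2\sqrt\ell/\log\ell-1$. So $\ell$, and with it $\lambda(n)$, is bounded by a constant. Since $\lambda$ tends to infinity, (5) follows.

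(c) ⇒ (a). Given $g$, put $s(i)=\lfloor\log g(i)\rfloor$ and $\alpha(i)=\lfloor\sqrt{s(i)}\rfloor$. List the pairs $(e,i)$ with $e<\alpha(i)$ in order of nondecreasing $i$. As a function of position in this list, $(e,i)\mapsto\alpha(i)$ is an order.

By (c), the partial function $(e,i)\mapsto\theta_e^A(i)$ has a trace $(T_{e,i})$ with $\mathrm{card}(T_{e,i})\le\alpha(i)$. The set $T_i=\bigcup_{e<\alpha(i)}T_{e,i}$ has at most $\alpha(i)^2\le s(i)$ members. Lemma 2 now gives an $(n+1)g(n)$-bounded numbering that collapses for $A$. ∎

For oracles below $K$ we can also say when the translation bound may be dropped altogether. The proof uses the permitting idea behind Arslanov's completeness criterion [Ars81].

**Theorem 4** *Let $A\le_T K$. Then $\mathbf{Min}_\psi\mathbf{Ex}[A]$ contains an infinite class for every Gödel numbering $\psi$ if and only if $A'$ is not jump traceable by $K$.*

PROOF. Suppose $A'$ is jump traceable by $K$. List the pairs $(e,i)$ with $e\le i$ in order of nondecreasing $i$, and take a trace $(T_{e,i})$ for $(e,i)\mapsto\theta_e^A(i)$. The sizes of the sets $T_i=\bigcup_{e\le i}T_{e,i}$ are bounded by an order $s$. Lemma 2, with $h(i)=2^{s(i)}(i+1)$, gives a Gödel numbering that collapses for $A$.

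Conversely, suppose some Gödel numbering collapses for $A$. By Lemma 5, there are an order $G$ and a function $d<G$ avoiding $A'$. Let $(d_t)$ be a nondecreasing $K$-recursive approximation to $d$. Since $A\le_T K$, the set $A'$ has a $K$-recursive enumeration $(A'_t)$.

Let $\theta=\Gamma^{A'}$ for an oracle machine $\Gamma$. Write $\theta_t(n)$ for the result, if any, of running $\Gamma$ on $n$ for $t$ steps with oracle $A'_t$. Using $A'$, search for the first $t$ such that $\theta_t(n)$ is defined and $A'_t$ agrees with $A'$ on all queries of that computation. Put $\xi(n)=d_t(n)$.

The function $\xi$ is partial $A'$-recursive and has the same domain as $\theta$. For almost all $n$ in this domain, $\xi(n)\ne d(n)$. So the approximation to $d(n)$ increases at some stage $t'>t$, and at that stage $\theta_{t'}(n)=\theta(n)$. Define

$$T_n=\{\theta_{t'}(n)\mid t'>0,\ d_{t'}(n)>d_{t'-1}(n),\ \theta_{t'}(n)\text{ defined}\}.$$

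These sets are uniformly r.e. in $K$ and have at most $d(n)<G(n)$ members. They form a $G$-trace for $\theta$. ∎

**Corollary 2**

*(a) There is an r.e. set $A$ with $A'\not\le_T K$ such that, for every order $g$, some $(n+1)g(n)$-bounded numbering collapses for $A$.*

*(b) There is an r.e. set $A$ with $A''\equiv_T K'$ for which no Gödel numbering collapses.*

PROOF. There is a nonrecursive strongly jump traceable r.e. set [FNS08]. There is also a low r.e. set that is not jump traceable (see [Nie09]).

Relativizing these facts to $K$ gives sets $Y_1,Y_2\ge_T K$, both r.e. in $K$, with the following properties. The set $Y_1$ is not recursive in $K$, and every partial $Y_1$-recursive function has a $g$-trace for every order $g$. The set $Y_2$ satisfies $Y_2'\equiv_T K'$, and no order $g$ provides $g$-traces for all partial $Y_2$-recursive functions. The relativized facts concern all $K$-recursive orders, and so in particular the recursive ones.

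By Sacks's jump theorem [Sac63], every set $Y\ge_T K$ that is r.e. in $K$ is Turing equivalent to the jump of an r.e. set. Apply this to $Y_1$ and $Y_2$, and use Theorems 3 and 4 respectively. ∎
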